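# Multiscale Sign Updates for Online RL with Optimal Sample and Memory Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory sample-optimal reinforcement learning (RL) needs. Consider an episodic Markov decision process with $S$ states, $A$ actions and horizon $H$. Finding an $\varepsilon$-optimal policy from online interaction takes $\tilde\Theta(SAH^3/\varepsilon^2)$ episodes. Published algorithms that attain this rate store at least a Q-table of $SAH$ numbers, although the policy they return has only $SH$ entries.

We close this gap up to logarithmic factors. Multiscale Sign Policy Optimization (MSPO) uses $\tilde O(SAH^3/\varepsilon^2+\mathrm{poly}(S,A,H))$ episodes and $\tilde O(SH)$ bits, with no simulator and no coverage assumption. Every learner needs $\Omega(SH\log A)$ bits. At high accuracy, samples and memory can therefore both be optimal in all of $S$, $A$ and $H$.

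## 1 Introduction

A main motivation for model-free RL is to save memory (Strehl et al., 2006; Jin et al., 2018). A transition model has $S^2AH$ entries and a Q-table has $SAH$. This saving is free in the leading order, since variance-reduced Q-learning attains the minimax rate (Zhang et al., 2020; Li et al., 2021). A Q-table is still larger than a policy by a factor of $A$. This raises the question: *Can an online learner attain the minimax sample complexity with essentially no more memory than it takes to write down its answer?*

There are three obstacles.

(i) *The layers must be learned together.* Backward induction needs little memory, but it uses only one of the $H$ transitions of each episode. To use all of them, the learner must measure an action before it knows the values downstream, and it cannot remember the measurement.

(ii) *There is no time to iterate.* Information may have to travel through $H$ layers. The sample budget allows only polylogarithmically many accurate passes over the actions.

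(iii) *The samples of an action must arrive consecutively at its state.* Otherwise every action needs its own accumulator. Yet the actions being measured determine which states are reached.

We answer the question affirmatively. The method has two main features.

- At each state, a noisy measurement of an action is retained with a probability that doubles for every earlier value function against which it has positive advantage. Any fixed action then has a significant advantage in only $O(\log A)$ iterations.
- Signs control how often an action is overlooked, but not the cost of overlooking it. We bound that cost by solving each iteration recursively at a coarser accuracy. The total sample cost halves from each scale to the next.

**Our Contributions.**

- We propose MSPO and bound its Bellman error for any source of independent measurements (Theorem 1).
- We produce such measurements from online episodes. This gives the minimax sample complexity, up to an additive polynomial, in $\tilde O(SH)$ bits (Theorem 2).
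- We show that this memory is optimal up to logarithmic factors (Theorem 3).

**Notations.** Let $Z=SAH$, with $A\ge2$. Let $L$ be the smallest power of two that is at least $C\ln(Z/\varepsilon)$, where $C$ is a large absolute constant. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $ZL$. The notation $\tilde O$ hides powers of $\log(Z/(\varepsilon\delta))$. We write $\langle t\rangle$ for the largest power of two that is at most $t$.

## 2 Preliminaries

**Episodic MDPs.** A *node* $x=(s,h)$ is a state in layer $h\in\{1,\dots,H\}$. Every episode starts at a fixed node $x_1$; a random start can be modeled by one extra layer. Playing $a$ at $x$ yields a reward $r\in[0,1]$ and a node $x'$ of the next layer. Their joint law is unknown and depends only on $(x,a)$. All functions on nodes vanish on layer $H+1$.

We write $P$ for the transition kernel and $PF(x,a)=\sum_{x'}P(x'|x,a)F(x')$. The value of a policy $\pi$ is $V^\pi$. The policy $\pi^*$ is optimal at every node and has value $V^*$. A policy is *$\varepsilon$-optimal* if $V^\pi(x_1)\ge V^*(x_1)-\varepsilon$. Finally, $p(x)$ is the largest probability with which any policy visits $x$.

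**Memory.** The learner sees each transition once. We count every bit it holds, including work space, stored randomness and the output policy. A *word* has $O(L)$ bits. We assume that rewards fit in a word. This loses nothing, because rounding them down to multiples of $\langle\varepsilon/H\rangle$ changes every value by at most $\varepsilon$.

**Residual Rewards.** For a reference function $U$ on nodes, define
$$\rho(x,a)=\mathbb E[r+U(x')\mid x,a]-U(x),\qquad \sigma^2(x,a)=\mathrm{Var}[r+U(x')\mid x,a].$$
Telescoping gives, for every policy $\pi$ and every $x$ in layer $h$,
$$V^\pi(x)-U(x)=\mathbb E_\pi\Big[\sum_{t=h}^H\rho(x_t,a_t)\,\Big|\,x_h=x\Big].\tag{1}$$

## 3 Methodology

We first describe MSPO in an abstract setting, which Section 3.3 realizes from online episodes. The setting has four ingredients:

- a set $\mathcal X$ of nodes containing $x_1$;
- a substochastic kernel $\hat P$ between consecutive layers of $\mathcal X$, whose entries can be read on demand;
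- unknown rewards $\rho(x,a)\le\Gamma$, where $\Gamma>0$ is known;
- a precision $\zeta>0$.

### 3.1 Multiscale Sign Policy Optimization

Set
$$W=4L,\qquad m=8L^2,\qquad q=4mL,\qquad \ell=\lceil\log_2 4A\rceil\le L.$$
Let $J\ge0$ be the least integer with $2\zeta W^J\ge H\Gamma$.

An *item* at $x$ is a pair $(a,\hat\rho)$, where $\hat\rho$ estimates $\rho(x,a)$. Its *advantage* against a function $D$ on $\mathcal X$ is $\hat\rho+\hat PD(x,a)-D(x)$. A *scan* delivers one item for every $(x,a)$ with $x\in\mathcal X$, as a stream in any order.

**Condition 1.** All items of all scans are independent. The item for $(x,a)$ in a scan of level $j$ has a finitely supported law that depends only on $(j,x,a)$. For a fixed function $w\ge2\zeta$, with probability at least $1-5e^{-L}$ this item is *accurate*, meaning that
$$\rho(x,a)-W^jw(x,a)\le\hat\rho\le\rho(x,a)-\zeta .$$

The procedure below takes a level $j$ and a set $R$ of retained items.

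> **Solve$(j,R)$**
>
> **If $j=J$ (a leaf).** Go backward through the layers. Let $D(x)$ be the least nonnegative multiple of $\zeta$ for which no item of $R$ at $x$ has positive advantage. Return $D$.
>
> **If $j<J$.** For $i=1,\dots,m$:
> 1. Run $q$ scans of level $j$. For each arriving item, let its logit $\theta$ be the number of functions among $D_1,\dots,D_{i-1}$ against which it has positive advantage.
> 2. Put the item in $R_i$ with probability $\min\{1,2^{\theta-\ell}\}$, using a fresh coin.
> 3. After the scans, set $D_i=\text{Solve}(j+1,R\cup R_i)$ and discard $R_i$.
>
> Return $\frac1m\sum_{i=1}^mD_i$.

MSPO calls Solve$(0,\emptyset)$. It remembers the leaf with the largest $D(x_1)$. At each node where that leaf has $D(x)>0$, it also remembers the action of an item maximizing $\hat\rho+\hat PD(x,a)$.

**Remark 1.** Logits are recomputed when an item arrives and are never stored. A call holds only $m$ functions on $\mathcal X$ and one set $R_i$.

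### 3.2 Accuracy of MSPO With General Scans

**Theorem 1.** *Under Condition 1, the following hold with probability at least $1-14m^JqZe^{-L}$.*

*(a) All items are accurate.*

*(b) Every set $R_i$ has at most $q$ items per node.*

*(c) The output $D$ of every call of level $j$ satisfies, for all $x\in\mathcal X$ and all $a$,*
$$\rho(x,a)+\hat PD(x,a)-D(x)\le2W^jw(x,a).\tag{2}$$

*Proof Sketch.* Downstream values are independent of the items at $x$. The best retained item at $x$ therefore beats all but a tiny part of the retention mass, so doubling barely increases that mass. An action with a significant advantage in $\ell$ iterations would exceed the total mass on its own. In the few iterations where an action does have such an advantage, the next level bounds its size. Appendix A gives the full proof. ∎

**Remark 2.** Passing from level $j$ to level $j+1$ multiplies the number of scans by $m=W^2/2$ and divides the samples per scan by $W^2$. The $mq$ scans of level $0$ thus dominate the cost.

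### 3.3 Sample and Memory Complexity of MSPO With Online Episodes

We use the parameters
$$\zeta=\langle\varepsilon/H\rangle,\quad p_0=\frac1{S^2H^6L},\quad\Gamma=3SH^4L\varepsilon,\quad\xi=\langle p_0\rangle,\quad\beta=\Big\langle\frac{p_0}{SH^2}\Big\rangle,\quad N=\frac{SAH^3L}{\varepsilon^2}.$$
"With high probability" (w.h.p.) means with failure probability at most $\mathrm{poly}\cdot\varepsilon^{-2}e^{-L}$. Each of the next five procedures uses $O(SH)$ words. Their proofs are in Appendix B.

The first procedure steers episodes to a chosen node.

**Lemma 1 (Reaching a node).** *There is a number $b=O(SAH^3L^2)$, with $b\ge6L$, and a procedure with the following property. Given a node $y$ and a budget of $K\le e^L$ episodes, it visits $y$ at least $Kp(y)/2-b$ times, with probability at least $1-KHe^{-L}$. Any action may be played at $y$, and its outcomes do not affect the visit times.*

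The second computes a rough solution and sets aside the nodes that are hard to reach.

**Lemma 2 (Reference).** *In $Z/\varepsilon^2+\mathrm{poly}$ episodes one can compute a function $U$, a policy $\pi_0$ and a set $\mathcal X\ni x_1$ such that w.h.p.:*

*(a) $0\le U\le V^*$, and $\rho(x,\pi_0(x))\ge0$ for all $x$.*

*(b) For $x\in\mathcal X$, we have $p(x)\ge p_0/2$ and $\max_a\rho(x,a)\le\Gamma$.*

*(c) For $x\notin\mathcal X$, we have $p(x)\le4p_0$. Moreover, $\sum_{x\notin\mathcal X}p(x)\max_a\rho(x,a)\le13\varepsilon$.*

By Lemmas 1 and 2(b), any $n$ samples at a node of $\mathcal X$ can be *fetched* w.h.p. in $\lceil4(n+b)/p_0\rceil$ episodes. Fetching is too slow for the bulk of the data. It does let us consult a coarse model without storing it.

**Lemma 3 (Reading the model).** *With probability at least $0.97$ over one stored random word, there is a fixed kernel $\hat P\ge0$ on $\mathcal X$ with $P-\xi\le\hat P\le P$ entrywise, any entry of which can be recomputed w.h.p. in $\mathrm{poly}$ episodes.*

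For weights $\mu(x,a)>0$ on $\mathcal X$, define
$$\mathrm{out}(x)=\sum_a\mu(x,a),\qquad\mathrm{in}(x)=\mathbb I\{x=x_1\}+\sum_{y,a}\hat P(x|y,a)\mu(y,a).$$
Let $\hat d^\pi(x,a)$ be the probability that $\pi$ visits $(x,a)$ under $\hat P$, where missing mass ends the episode.

**Lemma 4 (Allocation).** *With $\mathrm{poly}$ reads of $\hat P$ one can compute a function $B$ on $\mathcal X$ such that $\mu(x,a)=1/(B(x)-\hat PB(x,a))$ is positive and:*

*(a) $\mathrm{out}(x)\le\mathrm{in}(x)+2\beta$, and $\mu$ sums to at most $2$ on each layer.*

*(b) $\sum_{x,a}\hat d^\pi(x,a)/\mu(x,a)\le Z$ for every policy $\pi$.*

Because $\mu$ is almost a flow, all layers can be scanned in the same episodes.

**Lemma 5 (Scanning).** *A scan of level $j$ can be run in $O(N/W^{2j})+\mathrm{poly}$ episodes in expectation. Up to failures of reads and fetches, these scans satisfy Condition 1 with*
$$w(x,a)=18(\sigma(x,a)+1)\sqrt{\frac L{N\mu(x,a)}}+2\zeta .$$

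Online MSPO runs these procedures and then the method of Section 3.1. Its output plays the remembered action where there is one, and follows $\pi_0$ elsewhere.

**Theorem 2 (Main result).** *Let $\varepsilon,\delta\in(0,1)$. Online MSPO, with $\varepsilon$ rescaled and with independent repetitions, returns an $\varepsilon$-optimal deterministic policy with probability at least $1-\delta$ in every MDP. It runs in polynomial time and uses at most*
$$\tilde O\Big(\frac{SAH^3}{\varepsilon^2}+\mathrm{poly}(S,A,H)\Big)\ \text{episodes}\qquad\text{and}\qquad\tilde O(SH)\ \text{bits}.$$

*Proof Sketch.* Sum (2) along $\pi^*$. Lemma 4(b) and the law of total variance bound the total error by $O(H\sqrt{ZL/N}+\varepsilon)=O(\varepsilon)$. The output of the root is an average of leaves, so the best leaf is at least as good. Each leaf is pessimistic for its own policy. Appendix C gives the full proof. ∎

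**Theorem 3 (Memory lower bound).** *Let $H\ge2$ and $\varepsilon\le(H-1)/8$. Suppose that, in every MDP, a learner's final memory state determines a Markov policy that is $\varepsilon$-optimal with probability at least $7/8$. Then that state has at least $\frac16S(H-1)\log_2A$ bits.*

The proof is in Appendix C.

**Table 1.** Leading terms for online episodic RL, without logarithmic factors. Regret bounds are converted to sample bounds.

| Algorithm | Episodes | Memory |
|---|---|---|
| Model-based (Zhang et al., 2024) | $SAH^3/\varepsilon^2$ | $S^2AH$ |
| Q-learning (Jin et al., 2018) | $SAH^4/\varepsilon^2$ | $SAH$ |
| Variance-reduced Q-learning (Zhang et al., 2020; Li et al., 2021) | $SAH^3/\varepsilon^2$ | $SAH$ |
| **MSPO (Theorem 2)** | $SAH^3/\varepsilon^2$ | $SH$ |
| Lower bounds (Domingues et al., 2021; Theorem 3) | $SAH^3/\varepsilon^2$ | $SH$ |

## 4 Discussions

**The Role of the Horizon.** MSPO holds polylogarithmically many bits per node, with no polynomial overhead in $S$ or $H$. This is possible because no iterate has to be nearly greedy. Each action need only have a small advantage on average over the iterations. The work of propagating values through $H$ layers is done by the leaves, which need no precise samples.

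**Limitations.** The additive polynomial has a large degree. The sample bound is therefore optimal only when $\varepsilon$ is below an inverse polynomial in $S$, $A$ and $H$. The memory bound holds for all $\varepsilon$. Also, scans play poor actions on purpose, so Theorem 2 does not give optimal regret.

## 5 Related Work

**Memory-Efficient Learning.** Li et al. (2021) attain minimax regret with $O(SAH)$ space and a short burn-in. Work on discounted and average-reward problems also takes the Q-table as its memory target (Ji and Li, 2023; Zurek and Chen, 2026). For bandits, Liau et al. (2018) use a constant number of words by testing one arm at a time against a threshold. Lemma 1 combines such tests with decreasing optimistic values, as in Strehl et al. (2006).

**Sign-Based Reweighting.** Doubling the weights of violated constraints is due to Clarkson (1995). Assadi et al. (2019) recompute such weights from stored solutions in a stream, and Assadi (2024) uses this reweighting for approximate matching. Peng and Zhang (2023) stack low-memory learners so that each reduces the loss range of the next. In RL, Su et al. (2023) analyze logit updates that use only the sign of the advantage, with exact signs and one stored logit per state-action pair. What is new here is to reweight noisy measurements and to nest the reweighting across statistical accuracies.

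**Exploration Tools.** Reference values are standard in variance reduction (Sidford et al., 2018; Zhang et al., 2020). Separating nodes by reachability follows Jin et al. (2020). Li et al. (2024) obtain coverage as in Lemma 4(b) from a logarithmic barrier; we store only its dual variables. The random rounding in Lemma 3 is the device of Saks and Zhou (1999) and Impagliazzo et al. (2022).

## 6 Conclusion

At high accuracy, the memory needed for sample-optimal online episodic RL is $\tilde\Theta(SH)$ bits, the size of a policy. Two questions remain: whether the additive polynomial can be removed, and whether minimax regret is attainable in the same space.

# Appendix

## A Proof of Theorem 1

We start with two structural facts.

**Fact 1.** *No item of $R$ has positive advantage against the output of Solve$(j,R)$.* This holds at every leaf below the call, because those leaves all contain $R$. The advantage is affine in $D$, so the property survives averaging.

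**Fact 2.** *The value of any computed function at a node $x$ depends only on the items and coins at $x$ and in later layers.* The recursion tree is fixed. Retention decisions and leaf values at $x$ use only the items and coins at $x$, together with function values at $x$ and in the next layer. The fact follows by induction over the computation.

**Step 1: The retention mass stays small.** Fix a call of level $j<J$ and a node $x$. Let $\nu(e)$ be the probability that a scan of level $j$ delivers the item $e$ at $x$. The total mass of $\nu$ is $A$.

For $i\le m+1$, let $\kappa_i(e)$ be the retention probability of $e$ computed from $D_1,\dots,D_{i-1}$. Define the measure $\lambda_i(e)=\kappa_i(e)\nu(e)$ and let $z_i$ be its total mass. Then $z_1=A2^{-\ell}\le1/4$.

For $e=(a,\hat\rho)$, put $f_i(e)=\hat\rho+\hat PD_i(x,a)$. A retention probability changes only if the advantage is positive, and then it at most doubles. Hence
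$$z_{i+1}\le z_i+\lambda_i\{f_i>D_i(x)\}.\tag{3}$$

Condition on all items and coins in later layers, past and future. Condition also on those at $x$ that precede iteration $i$. By Fact 2, this fixes $\kappa_i$ and $f_i$. The $qA$ items at $x$ from the scans of iteration $i$, and their coins, remain independent with their original laws.

We claim that the last term of (3) is at most $L/q$, with probability at least $1-e^{-L}$. This is trivial if $z_i<L/q$. Otherwise, let $t$ be the largest number with $\lambda_i\{f_i\ge t\}\ge L/q$. It exists because the support is finite, and it satisfies $\lambda_i\{f_i>t\}<L/q$.

The probability that no item with $f_i\ge t$ is retained is at most $\exp(-q\lambda_i\{f_i\ge t\})\le e^{-L}$. If such an item is retained, Fact 1 gives $D_i(x)\ge t$. This proves the claim.

When the claim holds for all $i$, we get
$$z_i\le\tfrac14+mL/q=\tfrac12\qquad(i\le m+1).\tag{4}$$

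**Step 2: Parts (a) and (b).** Under the same conditioning, the number of items retained at $x$ is a sum of independent indicators with mean $qz_i$. If $z_i\le1/2$, it exceeds $q$ with probability at most $e^{-q/6}\le e^{-L}$.

The recursion has at most $2m^J$ iterations, each with at most $qZ$ items and $SH$ nodes. So (a), (b) and (4) hold everywhere, except with probability
$$2m^J(5qZ+2SH)e^{-L}\le14m^JqZe^{-L}.$$

**Step 3: Part (c).** We use downward induction on $j$.

At a leaf, suppose $D(x)>0$ and let $(a,\hat\rho)$ be a maximizing item. By accuracy,
$$D(x)\le\hat\rho+\zeta+\hat PD(x,a)\le\rho(x,a)+\hat PD(x,a).\tag{5}$$
So $0\le D\le(H-h+1)\Gamma$ on layer $h$. The left side of (2) is then at most $H\Gamma\le W^Jw$.

Now let $j<J$ and fix $(x,a)$. Put $\Delta_i=\rho(x,a)+\hat PD_i(x,a)-D_i(x)$, and call $i$ *bad* if $\Delta_i>W^jw(x,a)$. In a bad iteration, every accurate item for $a$ has positive advantage against $D_i$.

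If there were $\ell$ bad iterations, all these items would have $\kappa_{m+1}=1$. This would give $z_{m+1}\ge1-5e^{-L}>1/2$, contradicting (4). So there are fewer than $L$ bad iterations. In each of them, $\Delta_i\le2W^{j+1}w(x,a)$ by induction. Since $m=2LW$,
$$\frac1m\sum_i\Delta_i\le W^jw(x,a)+\frac Lm\cdot2W^{j+1}w(x,a)=2W^jw(x,a).\qquad∎$$

## B Proofs of the Lemmas in Section 3.3

### B.1 Proof of Lemma 1

**Procedure.** Let $y$ lie in layer $t\ge2$; the case $t=1$ is trivial. Put $\alpha=\langle1/(4H)\rangle$. Fix $v(x)=\mathbb I\{x=y\}$ on layer $t$, and initialize $v=1$ on earlier layers.

Each earlier node $x$ tests its actions in cyclic order. A test plays the current action at every visit and accumulates $(1-2\alpha)v(x)-v(x')$. It ends when the sum reaches $L/\alpha$. After each full cycle, $v(x)$ decreases by $\langle\alpha v(x)\rangle$. Once $v(x)\le1/K$, the node freezes its value and its action. This takes $O(1)$ words per node.

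**Optimism.** Let $u(x)$ be the largest probability of reaching $y$ from $x$, and let $a^*$ be a maximizing action at $x$. We show that $v\ge u$ throughout.

A first violation at $x$ requires a completed test of $a^*$ during which $u(x)>(1-\alpha)v(x)$. Before that violation, the increments of this test are at most the i.i.d. variables $X=(1-2\alpha)v(x)-u(x')$. Since $u(x')\in[0,1]$ has mean $u(x)$,
$$\mathbb Ee^{-\alpha u(x')}\le1-\alpha(1-\alpha/2)u(x)\le e^{-\alpha(1-2\alpha)v(x)}.$$
Thus $\mathbb Ee^{\alpha X}\le1$. By Ville's inequality, the partial sums ever reach $L/\alpha$ with probability at most $e^{-L}$. There are at most $KH$ tests, so optimism fails with probability at most $KHe^{-L}$.

**Visits.** Let $F_h$ be the sum over episodes of $v(x_h)$, using the values at the start of each episode. Each node runs $O(A\alpha^{-1}L)$ tests, and each test has sum at most $L/\alpha+1$. A visit to a frozen node has increment at most $1/K$. Therefore
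$$F_{h+1}\ge(1-2\alpha)F_h-O(SAH^2L^2).$$
Optimism gives $F_1\ge Kp(y)$. Also $(1-2\alpha)^H\ge1/2$, and $F_t$ is the number of visits to $y$. Iterating the inequality proves the lemma. ∎

### B.2 Proof of Lemma 2

**Procedure.** Put $K=\lceil\varepsilon^{-2}+(2bSH^2)^2+b/p_0\rceil$. Go backward through the layers. For each $(x,a)$, run Lemma 1 for $K$ episodes with target $x$, playing $a$ there.

If this gives $n\ge1$ samples, let $Q(x,a)$ be the sample mean of $r+U(x')$ minus $H\sqrt{L/n}$, rounded down to a multiple of $\zeta$. If $n=0$, let $Q(x,a)=0$.

Set $U(x)=\max\{0,\max_aQ(x,a)\}$, and let $\pi_0(x)$ maximize $Q(x,\cdot)$. Only the running maximum is stored. Put $x$ in $\mathcal X$ if all its $A$ runs had $n\ge Kp_0$.

**(a)** By Hoeffding's inequality, w.h.p. every sample mean is within $H\sqrt{L/n}$ of its expectation. Then
$$\rho(x,\pi_0(x))\ge0,\qquad\rho(x,a)\le\min\{H,\ 2H\sqrt{L/n}+\zeta\}.\tag{6}$$
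By (1), $U\le V^{\pi_0}\le V^*$.

**(b)** If $p(x)<p_0/2$, a Chernoff bound gives $\Pr(n\ge Kp_0)\le e^{-Kp_0/6}\le e^{-L}$. So w.h.p. no such node is in $\mathcal X$. For $x\in\mathcal X$, (6) gives $\rho\le2H\varepsilon\sqrt{L/p_0}+\zeta\le\Gamma$.

**(c)** For $x\notin\mathcal X$, Lemma 1 gives $Kp(x)/2-b<Kp_0$, so $p(x)\le4p_0$. There are two cases.

- If $Kp(x)<4b$, then $p(x)\rho(x,a)\le4bH/K\le\varepsilon/(SH)$. Here we used $K\ge4bSH^2/\varepsilon$, which follows from the AM–GM inequality.
- Otherwise every run has $n\ge Kp(x)/4$. Then (6) gives $p(x)\rho(x,a)\le8H\varepsilon\sqrt{Lp_0}+4p_0\zeta\le12\varepsilon/(SH)$.

Summing over at most $SH$ nodes proves (c). ∎

### B.3 Proof of Lemma 3

Let $M$ be the least power of two that is at least $100SZ$. Store one offset $\omega$, uniform on $\{k\xi/M:0\le k<M\}$. For $x,x'\in\mathcal X$, define $\hat P(x'|x,a)$ by rounding $P(x'|x,a)$ down to the grid $\omega+\xi\mathbb Z$ and taking the positive part.

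A given entry of $P$ is within $\xi/M$ of the grid with probability at most $3/M$. There are at most $SZ$ entries, so with probability at least $0.97$ none is that close.

To read an entry, fetch $LM^2/\xi^2=\mathrm{poly}$ samples and round the empirical frequency in the same way. By Hoeffding's inequality, w.h.p. the frequency is within $\xi/M$ of the truth. It then rounds to the same value. ∎

### B.4 Proof of Lemma 4

For a function $B$ on $\mathcal X$, put $g(x,a)=B(x)-\hat PB(x,a)$ and $\mu=1/\max\{g,1/4\}$. Let $\psi(g)=-\ln g$ for $g\ge1/4$, extended by its tangent line for $g<1/4$. Then $\psi$ is convex, and $\psi'=-\mu$ is $16$-Lipschitz. Define
$$\Phi(B)=B(x_1)+\beta\sum_xB(x)+\sum_{x,a}\psi(g(x,a)).$$
Its partial derivative at $x$ is $\mathrm{in}(x)+\beta-\mathrm{out}(x)$, which is $32Z$-Lipschitz in $B(x)$.

**Procedure.** Start at $B=0$. Compute the partial derivatives one at a time, to within $\beta/4$. If an estimate exceeds $3\beta/4$ in absolute value, move that coordinate against its sign by $\eta=\langle\beta/(64Z)\rangle$. Stop when no coordinate qualifies.

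**Termination.** Each move lowers $\Phi$ by at least $\eta\beta/2-16Z\eta^2\ge\eta\beta/4$, and $\Phi(0)\le3Z$.

To bound $\Phi$ from below, let $\mu^\circ$ be the weights with $\mathrm{out}=\mathrm{in}+\beta$ that are equal across the actions at each node. Then $\beta/A\le\mu^\circ\le2$, and $\sum\mu^\circ g=B(x_1)+\beta\sum_xB(x)$. Hence
$$\Phi(B)=\sum_{x,a}\big(\psi(g)+\mu^\circ g\big)\ge\sum_{x,a}(1+\ln\mu^\circ)\ge-Z\ln(A/\beta).$$
So there are $\mathrm{poly}$ moves, and each $B(x)$ fits in a word.

**Conclusion.** At termination, $\mathrm{in}\le\mathrm{out}\le\mathrm{in}+2\beta$. Each layer therefore has total weight at most $1+2\beta SH\le2$, which proves (a).

In particular $\mu<4$, so $g=1/\mu>0$. Backward induction gives $B>0$. Thus
$$Z\ge\sum_{x,a}\mu g=B(x_1)+\sum_xB(x)\big(\mathrm{out}(x)-\mathrm{in}(x)\big)\ge B(x_1).$$
For every function $F$ on $\mathcal X$, telescoping gives
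$$\sum_{x,a}\hat d^\pi(x,a)\big(F(x)-\hat PF(x,a)\big)=F(x_1).\tag{7}$$
Taking $F=B$ proves (b). ∎

### B.5 Proof of Lemma 5

**Procedure.** Put $N'=\lceil N/W^{2j}\rceil$ and $n(x,a)=\lceil N'\mu(x,a)\rceil+H^2L$. Run $N'$ episodes.

A node $x\in\mathcal X$ plays action $1$ on its first $n(x,1)$ visits, action $2$ on its next $n(x,2)$ visits, and so on. For the current action, it keeps a count and the sum and the sum of squares of $r+U(x')$. Finished nodes and nodes outside $\mathcal X$ follow $\pi_0$. After these episodes, fetch all scheduled samples that are still missing.

Each node is visited at most once per episode. Processing a finished item and computing the next quota can therefore be done between episodes, with the scan paused.

We may regard the scheduled samples of all scans as drawn independently in advance. Their numbers are fixed given $U$, $\mathcal X$ and $\hat P$. The interaction determines only when they are revealed. This gives the independence required by Condition 1.

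**Episodes.** Let $n(x)=\sum_an(x,a)$. Let $Y(x)$ be the number of scheduled samples of the previous layer that lead to $x$, with $Y(x_1)=N'$.

Since $P\ge\hat P$, we have $\mathbb EY(x)\ge N'\,\mathrm{in}(x)$. Also $\mathrm{Var}\,Y(x)\le2N'+\mathrm{poly}$. By Lemma 4(a),
$$\mathbb E(n(x)-Y(x))_+\le2\beta N'+\sqrt{2N'}+\mathrm{poly}\le3\beta N'+\mathrm{poly}.$$

Let $G_h$ be the number of scheduled samples of layer $h$ that are missing after the $N'$ episodes. Each of them removes at most one of the arrivals counted by $Y$. Hence, with $G_0=0$,
$$G_{h+1}\le G_h+\sum_{x\in\mathcal X\text{ in layer }h+1}(n(x)-Y(x))_+ .$$
So $\mathbb E\sum_hG_h\le3SH^2\beta N'+\mathrm{poly}\le3p_0N'+\mathrm{poly}$. Fetching these samples takes at most $12N'+\mathrm{poly}$ episodes in expectation.

**Accuracy.** We use Theorems 4 and 10 of Maurer and Pontil (2009). Take $n\ge2$ i.i.d. variables in $[0,H]$ with variance $\sigma^2$ and unbiased sample variance $\hat\sigma^2$. With probability at least $1-5e^{-L}$, we have $\hat\sigma\le\sigma+H\sqrt{2L/(n-1)}$, and the sample mean differs from the true mean by at most
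$$c=\hat\sigma\sqrt{2L/n}+\frac{7HL}{3(n-1)}.$$

Let $\hat\rho$ be the sample mean of $r+U(x')$ minus $U(x)+c+\zeta$, rounded down to a multiple of $\zeta$. On the event above, $\rho-2c-2\zeta\le\hat\rho\le\rho-\zeta$. Since $n\ge H^2L$,
$$2c\le3\sigma\sqrt{L/n}+18HL/n\le18(\sigma+1)\sqrt{L/n}.$$
Finally $n\ge N\mu/W^{2j}$, so $2c+2\zeta\le W^jw$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

We first show that one run returns an $O(\varepsilon)$-optimal policy with probability at least $1/2$.

We may assume that $\varepsilon$ is a power of two. We may also assume $H\Gamma\le1$. Indeed, this holds once $\varepsilon$ is at most a small constant times $Z^{-6}$, and lowering $\varepsilon$ that far costs only an additive polynomial.

**Resources.** We have $W^J\le3SH^6LW$, so $J=O(L)$ and $m^J\le W^{2J}=\mathrm{poly}$. The run therefore has $\mathrm{poly}$ scans, items, leaves and reads. By Lemma 5, the expected number of episodes before any subroutine fails is at most
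$$\frac Z{\varepsilon^2}+\sum_{j<J}m^{j+1}q\cdot O\Big(\frac N{W^{2j}}\Big)+\mathrm{poly}=O(mqN)+\mathrm{poly}=O\Big(\frac{SAH^3L^6}{\varepsilon^2}\Big)+\mathrm{poly}.$$

Every computed $D(x)$ is a multiple of $\zeta m^{-J}$ in $[0,1]$, so it fits in a word. The signs of advantages are computed exactly. By Theorem 1(b), the recursion stack holds $O(J(m+q)SH)$ words, which is $O(SHL^5)$ bits.

Abandon the run if it exceeds this memory bound or ten times the episode bound. Markov's inequality contributes failure probability $0.1$, and Lemma 3 contributes $0.03$. All other failures total $\mathrm{poly}\cdot\varepsilon^{-2}e^{-L}$, which is at most $0.1$ for large $C$. From now on, assume that nothing fails.

**Step 1: The output is as good as the root.** Let $D$ be the best leaf, extended by zero outside $\mathcal X$, and let $\pi$ be the output policy. At every node,
$$D(x)\le\rho(x,\pi(x))+PD(x,\pi(x)).$$
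Where $D(x)>0$, this follows from (5), $\hat P\le P$ and $D\ge0$. Elsewhere it follows from Lemma 2(a). By (1), $V^\pi-U\ge D$.

The output $\bar D$ of the root is an average of leaves. Hence
$$V^\pi(x_1)-U(x_1)\ge\bar D(x_1).\tag{8}$$

**Step 2: The root is close to optimal.** Let $d^*$ be the occupancy measure of $\pi^*$. Let $d$ be its occupancy measure when episodes stop on leaving $\mathcal X$, and let $\hat d=\hat d^{\pi^*}$. Then $\hat d\le d\le d^*$.

Apply (1) to $\pi^*$ and consider the steps that $d$ omits. By Lemma 2(c), those outside $\mathcal X$ contribute at most $13\varepsilon$. An episode leaves $\mathcal X$ with probability at most $4SHp_0$. So the omitted steps inside $\mathcal X$ contribute at most $4SHp_0\cdot H\Gamma=12\varepsilon$.

Replacing $P$ by $\hat P$ loses mass at most $S\xi$ per step. Hence $\sum(d-\hat d)\rho\le SH^2\xi\Gamma\le3\varepsilon$. Combining these bounds with (2) at level $0$ and with (7),
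$$V^*(x_1)-U(x_1)\le\sum\hat d\rho+28\varepsilon\le\bar D(x_1)+2\sum\hat dw+28\varepsilon.\tag{9}$$

**Step 3: The statistical error.** Let $\sigma_*^2(x,a)$ be the variance of $r+V^*(x')$. By the law of total variance, $\sum d^*\sigma_*^2\le H^2$. Since $0\le V^*-U\le H$,
$$\sigma^2\le2\sigma_*^2+2H\,P(V^*-U).$$
By (1) and Lemma 2, $\mathbb E_{\pi^*}(V^*-U)(x_h)\le H\Gamma+13\varepsilon\le14$ for every $h$. So $\sum\hat d\sigma^2\le30H^2$.

The Cauchy–Schwarz inequality and Lemma 4(b) now give
$$\sum\hat dw\le18\sqrt{\frac LN}\Big(\sum\hat d(\sigma+1)^2\Big)^{1/2}\Big(\sum\frac{\hat d}\mu\Big)^{1/2}+2H\zeta\le O\Big(H\sqrt{\frac{ZL}N}\Big)+2\varepsilon=O(\varepsilon).$$
With (8) and (9), this shows that $V^*(x_1)-V^\pi(x_1)=O(\varepsilon)$.

**Step 4: Confidence.** Perform $k=\lceil\log_2(2/\delta)\rceil$ independent runs. Evaluate each output on $O(H^2\varepsilon^{-2}\log(4k/\delta))$ fresh episodes, and keep only the best policy so far. With probability at least $1-\delta$, some run succeeds and every evaluation is within $\varepsilon$ of the truth. Rescaling $\varepsilon$ by a constant completes the proof. ∎

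### C.2 Proof of Theorem 3

For each of the $S(H-1)$ nodes in layers $2,\dots,H$, draw an action $a^\circ(x)$ independently and uniformly. That action pays $1$, and all other rewards are $0$. Every transition leads to a uniformly random state.

Let $\mathsf M$ be the final memory state. Let $c_x$ be the overall probability that the output policy plays $a^\circ(x)$ at $x$. The optimal value is $H-1$, so the guarantee makes the average of the $c_x$ at least $(7/8)^2>3/4$.

Write $\mathrm{kl}$ for the binary relative entropy in bits. Independence of the $a^\circ(x)$, data processing and convexity give
$$I(a^\circ;\mathsf M)\ge\sum_xI(a^\circ(x);\mathsf M)\ge\sum_x\mathrm{kl}(c_x\,\|\,1/A)\ge S(H-1)\,\mathrm{kl}(3/4\,\|\,1/A).$$
For $A=2$, the last factor exceeds $0.18$. For $A\ge3$, it is at least $\frac34\log_2A-0.82$. In both cases it is at least $\frac16\log_2A$. The mutual information is at most the number of bits of $\mathsf M$, which proves the theorem. ∎
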